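# Exploiting Negative Curvature through Leftmost Eigenpairs: Lower Bounds and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many gradients are needed to find an $(\epsilon_g,\epsilon_H)$-second-order stationary point when the Hessian is accessed through its leftmost eigenpair, as in the two-step method of Berahas, Bollapragada and Dong. We consider dimension-free guarantees, functions with Lipschitz gradient and Hessian, and small tolerances with $\epsilon_H=O(\sqrt{\epsilon_g})$. Even if exact eigenpairs and function values are free, a deterministic algorithm needs order $\min\{\epsilon_g^{-2},\epsilon_g^{-3/2}\epsilon_H^{-1/2}\}$ exact gradients. A restarted momentum method attains this bound with the optimal number, of order $\epsilon_H^{-3}$, of eigenpairs. Hence, with exact gradients, the exponent $2$ in the known bound $O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ can be lowered to $9/5$ and no further. The gradient lower bound extends to randomized algorithms with bounded iterates once any positive relative gradient error is allowed. For such algorithms and stochastic gradients of fixed variance, the optimal gradient count is of order $\min\{\epsilon_g^{-4},\epsilon_g^{-3}\epsilon_H^{-1}\}$.

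## 1 Introduction

We study the problem $\min_{x\in\mathbb R^d}f(x)$, where $f$ is smooth and may be nonconvex. The task is to find an $(\epsilon_g,\epsilon_H)$-second-order stationary point (SOSP), that is, a point with
$$\|\nabla f(x)\|\le\epsilon_g,\qquad \nabla^2f(x)\succeq-\epsilon_HI .$$

Negative curvature methods combine gradient steps with steps along an approximate leftmost eigenvector of the Hessian [1–4]. Berahas, Bollapragada and Dong [1] prove that the two-step method of Curtis and Robinson [2] needs $O(\max\{\epsilon_g^{-2},\epsilon_H^{-3}\})$ iterations under weak accuracy conditions. Their Hessian estimate must be accurate only in its leftmost eigenvalue and along the chosen direction. We ask how much any algorithm can gain from this information.

With gradients alone, a first-order stationary point can be found in $O(\epsilon_g^{-7/4})$ evaluations [5, 6]. Zhou [7] recently proved this optimal, improving on [8], and Zhang et al. [9] extended his bound to randomized algorithms. With complete Hessians, cubic regularization finds an SOSP in $O(\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\})$ evaluations [10], and both terms are necessary [8, 11, 12]. One would therefore expect leftmost eigenpairs to give $O(\max\{\epsilon_g^{-7/4},\epsilon_H^{-3}\})$. We show that this is false: the optimal complexity contains a product of the two tolerances.

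Gradients and curvature computations are counted separately in the upper bounds of [13]. Trade-offs between gradients and complete Hessians are studied in [14]. Products of the tolerances occur in stochastic upper bounds for other oracles, such as $\epsilon_g^{-3}\epsilon_H^{-1}$ in [15] and $\epsilon_g^{-2}\epsilon_H^{-2}$ in [11]. The latter term is removable in a model with sample reuse [12]. We know of no earlier lower bound with such a product, and the first-order bounds [7, 9] do not allow an eigenvector oracle.

The product arises as follows. Following curvature $-\epsilon_H$ for a distance $\sqrt{\epsilon_g/L_H}$ lowers $f$ by only $\epsilon_g\epsilon_H/L_H$, where $L_H$ is the Lipschitz constant of the Hessian. That distance is enough to create a gradient of size $\epsilon_g$ in new variables, so each escape from a saddle can force a new linear solve. The difficulty is that an exact eigenvector would normally reveal the solution of that system. We make the saddles rotationally symmetric, so that the leftmost eigenvector is tangent to a circle and reveals nothing new.

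Several ingredients are borrowed. Chains of quadratic blocks come from [7], rotation arguments from [8], and noise that hides one coordinate from [16]. The relation between second-order conditions and squared variables is familiar from factorization methods [17]. Our algorithm combines the restart rule of Li and Lin [6] with an initial curvature test, as in [5, 12], and uses the random signs of [3] in the stochastic case.

Section 2 treats deterministic oracles, Section 3 treats stochastic oracles and randomized algorithms, and Section 4 lists what remains open.

### 1.1 Contributions

Fix the smoothness constants and the initial gap, and let the tolerances be small with $\epsilon_H\le\sqrt{L_H\epsilon_g}$.

1. Deterministic algorithms need $\Omega(\min\{\epsilon_g^{-2},\epsilon_g^{-3/2}\epsilon_H^{-1/2}\})$ exact gradients, whatever dimension-free number of exact eigenpairs they use. In particular, when $\epsilon_H=O(\epsilon_g)$, the gradient count cannot be accelerated at all.
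2. One algorithm attains this count and the optimal curvature count $\Theta(\epsilon_H^{-3})$, without logarithmic factors. It works under the curvature conditions of [1] and a sufficiently small relative gradient error.
3. For randomized algorithms with bounded iterates, the gradient lower bound holds under any positive relative error. With gradient noise of fixed variance and an accurate curvature oracle, the optimal count is $\Theta(\min\{\epsilon_g^{-4},\epsilon_g^{-3}\epsilon_H^{-1}\})$.

### 1.2 Notation

Norms are Euclidean or operator norms, and $\lambda^-(x):=\min\{0,\lambda_{\min}(\nabla^2f(x))\}$. Algorithms start at $0$. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute unless problem parameters are said to be fixed. We write
$$\mu:=\min\Big\{L_g,\frac{L_H\epsilon_g}{\epsilon_H}\Big\},\qquad N_g:=\frac{\Delta\sqrt{L_g\mu}}{\epsilon_g^2},\qquad N_H:=\frac{\Delta L_H^2}{\epsilon_H^3},\qquad N_\sigma:=\frac{\sigma^2\Delta\mu}{\epsilon_g^4},$$
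with $\Delta,L_g,L_H,\sigma$ defined below.

## 2 Deterministic Inexact Setting

### 2.1 Assumptions, Conditions, and Algorithm

**Assumption 2.1.** The gradient of $f$ is $L_g$-Lipschitz, its Hessian is $L_H$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.2.** We have $\epsilon_H\le\min\{c_0L_g,\sqrt{L_H\epsilon_g}\}$ and $\Delta\ge C_0\epsilon_g^2/\mu$, where $c_0\le1/4$ is a small and $C_0\ge 1$ a large absolute constant.

Assumption 2.2 gives
$$\epsilon_H\le\mu,\qquad \epsilon_H/L_H\le\epsilon_g/\mu,\qquad C_0\le\Delta\mu/\epsilon_g^2\le N_H. \tag{1}$$

**Condition 2.3.** A *curvature call* at $x$ returns $\tilde\lambda\le0$ with $|\tilde\lambda-\lambda^-(x)|\le\gamma_\lambda|\tilde\lambda|$. If $\tilde\lambda<0$, it also returns a unit vector $p$ with
$$p^{\mathsf T}\nabla^2f(x)p\le-\bar\gamma|\tilde\lambda|,\qquad \nabla f(x)^{\mathsf T}p\le0 .$$
Here $\gamma_\lambda\in[0,1)$ and $\bar\gamma\in(0,1]$. An *exact* curvature call returns $f(x)$ and $\lambda^-(x)$. If $\lambda^-(x)<0$, it also returns a corresponding unit eigenvector $p$, chosen by the oracle, and the number $\nabla f(x)^{\mathsf T}p\le 0$.

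**Condition 2.4.** A *gradient call* at $x$ returns $g$ with $\|g-\nabla f(x)\|\le\theta\|g\|$, where $\theta\in[0,1)$.

**Remark 2.5.** The conditions in [1, Section 2.1] imply Condition 2.3 with $\bar\gamma=\gamma-\gamma_H$ in their notation. The directional derivative that fixes the sign of $p$ is counted as part of the curvature call. Conversely, an exact reply gives $H=\lambda^-(x)pp^{\mathsf T}$ and $g=(\nabla f(x)^{\mathsf T}p)p$, with $H=0$ if $\lambda^-(x)=0$. These satisfy the negative curvature conditions of [1] with zero error. Our lower bounds therefore apply to methods that rely only on those conditions.

The algorithm uses the parameters
$$n:=\max\Big\{1,\Big\lfloor2\sqrt{\tfrac{L_g\epsilon_H}{L_H\epsilon_g}}\Big\rfloor\Big\},\quad \nu:=1-\frac1n,\quad R:=\frac{\epsilon_gn^2}{16L_g},\quad w_i:=\frac{2(n-i)}{n(n+1)}.$$
Then $L_g/\mu\le n^2\le4L_g/\mu$, and (1) gives $n\epsilon_H\le L_g$. If $n\ge2$, then $R\le\epsilon_H/(4L_H)$.

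**Algorithm 1 (Restarted Two-Step Method).** Set $z=0$ and repeat the following.

1. Make a curvature call at $z$. If $\tilde\lambda<-\epsilon_H/4$, set $z\leftarrow z+\frac{\bar\gamma\epsilon_H}{4L_H}p$ and repeat Step 1.
2. Start a *phase* with $x_0=z$ and $v_0=0$. For $i=0,\dots,n-1$, set $y_i=x_i+\nu v_i$, obtain a gradient estimate $g_i$ at $y_i$, and set
$$x_{i+1}=y_i-g_i/L_g,\qquad v_{i+1}=x_{i+1}-x_i .$$
If $\sum_{l\le i+1}\|v_l\|^2>R^2/n$, call the phase *long*, set $z\leftarrow x_{i+1}$, and go to Step 1.
3. If the test never holds, call the phase *short* and return $\bar y=\sum_{i<n}w_iy_i$.

### 2.2 Complexity Results

**Lemma 2.6.** Suppose Assumptions 2.1 and 2.2 and Condition 2.3 hold. Consider a phase with $\tau$ steps, and let $e_i=g_i-\nabla f(y_i)$. Then
$$f(x_\tau)\le f(z)-\frac{L_g}{2n}\sum_{i=1}^\tau\|v_i\|^2-\sum_{i<\tau}e_i^{\mathsf T}v_{i+1}. \tag{2}$$
If the phase is short, then $\nabla^2f(\bar y)\succeq-\epsilon_HI$ and $\|\nabla f(\bar y)\|\le\frac38\epsilon_g+\|\sum_iw_ie_i\|$.

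*Proof.* Step 1 ensures $\nabla^2f(z)\succeq-\frac12\epsilon_HI$. For $i<\tau$, the restart test and Cauchy–Schwarz place $x_i$ and $y_i$ within $2R$ of $z$. If $n\ge2$, then $\nabla^2f\succeq-\epsilon_HI$ on that ball. If $n=1$, then $x_0=y_0=\bar y=z$. In both cases,
$$f(y_i)\le f(x_i)+\nabla f(y_i)^{\mathsf T}(y_i-x_i)+\tfrac12\epsilon_H\nu^2\|v_i\|^2 .$$
Add the $L_g$-smoothness bound for the step from $y_i$ to $x_{i+1}$, and substitute $g_i=-L_g(v_{i+1}-\nu v_i)$. This gives
$$f(x_{i+1})+\tfrac12L_g\|v_{i+1}\|^2\le f(x_i)+\tfrac12(L_g+\epsilon_H)\nu^2\|v_i\|^2-e_i^{\mathsf T}v_{i+1}.$$
Since $(L_g+\epsilon_H)\nu\le L_g$, summation gives (2).

In a short phase, $\sum_i\|v_i\|\le R$. Also $\sum_iw_i=1$, $w_n=0$, and $0\le w_{i-1}-\nu w_i\le4/n^2$. Hence
$$\Big\|\sum_iw_ig_i\Big\|=L_g\Big\|\sum_{i=1}^n(w_{i-1}-\nu w_i)v_i\Big\|\le\frac{4L_gR}{n^2}=\frac{\epsilon_g}4 .$$
For $n\ge2$, Taylor expansion at $\bar y$ gives
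$$\Big\|\nabla f(\bar y)-\sum_iw_i\nabla f(y_i)\Big\|\le\frac{L_H}2\sum_iw_i\|y_i-\bar y\|^2\le2L_HR^2\le\frac{\epsilon_g}8 .$$
For $n=1$ the left side is zero. The curvature bound holds because $\bar y$ is a convex combination of the $y_i$. ∎

**Theorem 2.7.** Suppose Assumptions 2.1 and 2.2 and Conditions 2.3 and 2.4 hold, with $\theta\le\frac1{16}\sqrt{\mu/L_g}$. Then Algorithm 1 returns an $(\epsilon_g,\epsilon_H)$-SOSP after $O(N_g)$ gradient calls and $O(\bar\gamma^{-3}N_H)$ curvature calls.

*Proof.* By the cubic Taylor bound, each move in Step 1 lowers $f$ by at least $D_H:=\bar\gamma^3\epsilon_H^3/(192L_H^2)$.

We have $\theta\le1/(8n)$ and $\|e_i\|\le\theta L_g(\|v_{i+1}\|+\|v_i\|)$. So the last sum in (2) is at most $\frac{L_g}{4n}\sum\|v_i\|^2$ in absolute value. A long phase therefore lowers $f$ by at least
$$D_g:=\frac{L_gR^2}{4n^2}=\frac{n^2\epsilon_g^2}{1024L_g}=\Theta(\epsilon_g^2/\mu).$$
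In a short phase, $\|\sum w_ie_i\|\le(2/n)\cdot2\theta L_gR\le\epsilon_g/32$, so $\bar y$ is an SOSP. There are at most $\Delta/D_H$ moves in Step 1 and at most $1+\Delta/D_g$ phases, each with at most $n$ gradient calls. Now use (1). ∎

### 2.3 Hard Instances

Put $\eta=1/100$ and fix $\delta\in(0,1]$. The following definition lists what the lower bounds require. In it, $C\ge1$ is a sufficiently large absolute constant.

**Definition 2.8.** Let $T,m\ge1$ be integers. A smooth function $F:\mathbb R^{\bar d}\to\mathbb R$, together with coordinate subspaces $V_0\subset\dots\subset V_M=\mathbb R^{\bar d}$, is a *hard chain of length $M$* if:

- **(P1)** $F(0)-\inf F\le CT$, $\|\nabla^2F\|\le Cm^2$, and $\|\nabla^3F\|\le C\delta$.
- **(P2)** If $\ell<M$ and $x\in V_\ell$, then $\nabla F(x)\in V_{\ell+1}$.
- **(P3)** If $\operatorname{dist}(x,V_\ell)\le1$ and $\lambda_{\min}(\nabla^2F(x))<-C\operatorname{dist}(x,V_\ell)$, then $V_\ell$ contains a leftmost eigenvector of $\nabla^2F(x)$.
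- **(P4)** If $\operatorname{dist}(x,V_{M-1})<1/4$, then $x$ is not an $(\eta,\eta\delta)$-SOSP.

Thus a gradient advances by at most one level, and an eigenvector does not advance at all.

For $t\in\mathbb R^2$, define $S(t)=\sqrt{1+\delta^2\|t\|^2}$ and $\rho(t)=(S(t)-1)/\delta\ge0$. Then
$$\nabla\rho=\frac{\delta t}S,\qquad\nabla^2\rho=\frac\delta S\big(I-\nabla\rho\nabla\rho^{\mathsf T}\big),\qquad\|\nabla\rho\|^2+S^{-2}=1. \tag{3}$$
The *lift* of a function $h(u_1,\dots,u_k,y)$ is
$$F(t_1,\dots,t_k,y)=h(\rho(t_1),\dots,\rho(t_k),y).$$
We call the $k$ copies of $\mathbb R^2$ its *planes*.

**Lemma 2.9.** Let $F$ be the lift of $h$, and fix a point $x$.

(i) A nonzero vector in the $i$th plane that is orthogonal to $t_i$ is an eigenvector of $\nabla^2F(x)$, with eigenvalue $\delta\,\partial_{u_i}h/S(t_i)$. We call such eigenpairs *tangential*.

(ii) If $x$ is an $(\eta,\eta\delta)$-SOSP, then $\|\nabla_yh\|\le\eta$ and $\partial_{u_i}h\ge-2\eta$ for all $i$.

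(iii) Let $V$ be a subspace and $\kappa\ge0$. Suppose that $F=F_1+F_2+F_3$ near $x$, where:

- $F_1$ depends only on coordinates lying in $V$, and $F_2,F_3$ do not depend on those coordinates;
- $F_2$ is the lift of a function whose Hessian is positive semidefinite at the corresponding point, and the planes of $F_2$ lie in $V$;
- $F_3$ does not depend on the planes of $F_2$, and $\nabla^2F_3(x)\succeq-\kappa I$.

If $\lambda:=\lambda_{\min}(\nabla^2F(x))<-\kappa$, then $V$ contains an eigenvector for $\lambda$.

*Proof.* Let $J$ be the Jacobian of the substitution $u_i=\rho(t_i)$. Then
$$\nabla^2F=J^{\mathsf T}\nabla^2h\,J+\operatorname{diag}\big(\partial_{u_1}h\,\nabla^2\rho(t_1),\dots,\partial_{u_k}h\,\nabla^2\rho(t_k),0\big). \tag{4}$$
The vectors in (i) lie in the kernel of $J$, so (i) follows from (3).

In (ii), the bound on $\nabla_yh$ is immediate. If $\partial_{u_i}h<0$, the gradient bound gives $|\partial_{u_i}h|\,\|\nabla\rho\|\le\eta$, and (i) gives $|\partial_{u_i}h|/S\le\eta$. By (3), $|\partial_{u_i}h|\le\sqrt2\eta$.

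In (iii), the Hessian is block diagonal, with one block coming from $F_1$. If $\lambda$ is an eigenvalue of that block, we are done. Otherwise $\lambda=\lambda_{\min}(\nabla^2F_2+\nabla^2F_3)$. Let $\Pi$ project onto the planes of $F_2$, and let $\lambda_*$ be the minimum of $0$ and the tangential eigenvalues of $F_2$. By (3) and (4), $\nabla^2F_2\succeq\lambda_*\Pi$. Also $\nabla^2F_3\succeq-\kappa(I-\Pi)$. Hence $\lambda\ge\min\{\lambda_*,-\kappa\}$, which forces $\lambda_*\le\lambda<0$. A tangential eigenvector for $\lambda_*$ lies in $V$ and is an eigenvector of $\nabla^2F(x)$. Therefore $\lambda=\lambda_*$. ∎

Next we define the quadratic block. For $y=(y_0,\dots,y_m)$, put $\pi_0=y_0$, $\pi_m=y_m$, and $\pi_i=\sqrt m\,y_i$ for $0<i<m$. Define the symmetric tridiagonal matrix $A$ by
$$y^{\mathsf T}Ay=\pi_0^2+\pi_m^2+m\sum_{i=1}^m(\pi_i-\pi_{i-1})^2 .$$
It satisfies
$$\tfrac13I\preceq A\preceq5m^2I,\qquad(A^{-1})_{00}=(A^{-1})_{mm}=\tfrac23,\qquad(A^{-1})_{0m}=\tfrac13. \tag{5}$$
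Indeed, $2|\pi_i|\le|\pi_0|+|\pi_m|+\sum_l|\pi_l-\pi_{l-1}|\le(3y^{\mathsf T}Ay)^{1/2}$, which gives the lower bound. The upper bound follows from $\sum_l(\pi_l-\pi_{l-1})^2\le4m\|y\|^2$. The solution of $Ay=e_0$, with $e_i$ now denoting coordinate vectors, is $\pi_i=(2-i/m)/3$. Symmetry gives the remaining entry.

Finally, fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$G(r)=\int_0^r\psi,\quad\chi_k(r)=r-G(r-k),\quad\varphi(r)=\frac{\tanh(\sqrt\delta\,r)}{\sqrt\delta},\quad\Gamma(r)=\frac{\log\cosh(\delta r)}{\delta^2}.$$
The functions $G$ and $\Gamma$ are convex. The function $\chi_k$ is concave and nondecreasing, equals $r$ for $r\le k$, and is constant for $r\ge k+1$. We also have
$$0<\varphi'\le1,\qquad|\varphi''|\le\tfrac45,\qquad\varphi(\tfrac14)\ge\tanh\tfrac14>\tfrac15,\qquad\Gamma'(2)\ge\tanh2>0.9 .$$

**Proposition 2.10.** For all $T,m\ge1$ and $\delta\in(0,1]$, there is a hard chain of length $T(m+1)$.

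*Proof.* Stage $j$ has variables $t_j,s_j\in\mathbb R^2$ and $y_j\in\mathbb R^{m+1}$. Write $u_j=\rho(t_j)$ and $v_j=\rho(s_j)$, and set $y_{0,m}=1$. Let $F$ be the lift of $h=\sum_{j=1}^Th_j$, where
$$h_j=-\varphi(y_{j-1,m})\chi_1(u_j)-2G(\chi_8(u_j))+G(\chi_8(u_j)-v_j-3)+\Gamma(v_j-y_{j,0})+\tfrac12y_j^{\mathsf T}Ay_j. \tag{6}$$
The previous stage starts $u_j$ growing. Then $u_j$ pulls $v_j$, and $v_j$ drives the block $y_j$. The buffer $v_j$ keeps the nonconvex part of the stage separate from the block.

For $\ell=(j-1)(m+1)+i$ with $0\le i\le m$, let $V_\ell$ consist of all stages before $j$, the planes of $t_j$ and $s_j$, and the coordinates $y_{j,0},\dots,y_{j,i-1}$.

*(P1).* We have $F(0)=0$. The second term of (6) is bounded. The first is at least $-2|y_{j-1,m}|$, and $\frac12y^{\mathsf T}Ay-2|y_m|\ge-2$. Hence $\inf F\ge-CT$.

By (3) and scaling, $\|\nabla\rho\|^2\le2\delta\rho$, $\|\nabla^2\rho\|\le\delta$, and $\|\nabla^3\rho\|=O(\delta^2)$. The factor $\chi_1(u_j)$ and the second and third terms of (6) are locally independent of $u_j$ when $u_j>9$, and of $v_j$ when $v_j>9$. Their lifts therefore have $i$th derivatives $O(\delta^{i/2})$ for $0\le i\le3$. Since $\varphi^{(i)}=O(\delta^{(i-1)/2})$, the first three terms have second derivatives $O(1)$ and third derivatives $O(\delta)$.

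The fourth term equals $\delta^{-2}\Phi(\delta s_j,\delta y_{j,0})$ for a fixed function $\Phi$ with bounded second and third derivatives. It obeys the same bounds. The last term is covered by (5). Terms $h_j$ with indices of equal parity use disjoint variables, so the derivative bounds do not grow with $T$.

*(P2).* Put $\alpha_j=\Gamma'(v_j-y_{j,0})$ and $\beta_j=\varphi'(y_{j,m})\chi_1(u_{j+1})\in[0,2]$, with $\beta_T=0$. Then
$$\nabla_{y_j}h=Ay_j-\alpha_je_0-\beta_je_m. \tag{7}$$
On $V_\ell$ we have $\beta_j=0$, and the gradients of all later stages vanish because $\nabla\rho(0)=0$. Since $A$ is tridiagonal, (P2) follows.

*(P3).* The case $\ell=M$ is trivial. Otherwise, let $F_3$ be the lift of $\sum_{j'>j}h_{j'}$. It depends only on $y_{j,m}$ and the later stages, all of which vanish on $V_\ell$. There its Hessian is positive semidefinite, because only the last two terms of (6) contribute at second order. By the derivative bounds above, $\nabla^2F_3(x)\succeq-C\operatorname{dist}(x,V_\ell)I$.

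If $u_j<3$, the third term of $h_j$ vanishes near $x$, because $v_j\ge0$. Put the earlier stages and the first two terms of $h_j$ into $F_1$. Put the last two terms, which are convex in $(v_j,y_j)$, into $F_2$.

If $u_j\ge3$, then $\chi_1(u_j)$ is constant near $x$. Put the earlier stages and the first term into $F_1$, and the other four terms into $F_2$. On $c>1$, the function $-2G(c)+G(c-v-3)$ is jointly convex in $(c,v)$ and decreasing in $c$. Substituting the concave function $c=\chi_8(u_j)$ preserves convexity.

In both cases, Lemma 2.9(iii) gives (P3).

*(P4).* Let $x$ be an $(\eta,\eta\delta)$-SOSP. We show by induction that $y_{j,m}\ge1/4$, using Lemma 2.9(ii).

If $y_{j-1,m}\ge1/4$, then $\partial_{u_j}h\le-1/5$ for $u_j\in[0,1]$ and $\partial_{u_j}h\le-1$ for $u_j\in[1,8]$. Hence $u_j>8$, and $\chi_8(u_j)\ge8$. By (5) and (7),
$$y_{j,0}\le\frac{2\alpha_j+\beta_j}3+3\eta,\qquad y_{j,m}\ge\frac{\alpha_j+2\beta_j}3-3\eta .$$
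Suppose $\alpha_j<0.9$. Then $y_{j,0}<2$. Also
$$-2\eta\le\partial_{v_j}h=\alpha_j-\psi(\chi_8(u_j)-v_j-3),$$
so this value of $\psi$ is below $1$, and $v_j>4$. Consequently $\alpha_j\ge\Gamma'(2)>0.9$, a contradiction. Therefore $y_{j,m}\ge0.3-3\eta>1/4$.

Since $y_{T,m}=0$ on $V_{M-1}$, (P4) follows. ∎

Two further instances use a fixed function $W$. Let $B=\max\{1,\|\psi'\|_\infty,\|\psi''\|_\infty\}$. Choose a smooth nonincreasing $W$, constant on $[5,\infty)$, such that
$$W(0)=W'(0)=0,\qquad W'\le-6B^2\text{ on }[1,4],\qquad W''\ge6B^2\text{ on }[3,4].$$

### 2.4 Lower Bounds

We first fix the scaling. Put
$$a=\max\Big\{\frac\mu{2C},\frac{2\epsilon_H}\eta\Big\},\qquad\delta=\frac{2\epsilon_H}{\eta a},\qquad r=\max\Big\{\frac{2\epsilon_g}{\eta a},\frac{2C\epsilon_H}{\eta L_H}\Big\},$$
$$m=\Big\lfloor\sqrt{\frac{L_g}{2Ca}}\Big\rfloor,\qquad T=\Big\lfloor\frac\Delta{Car^2}\Big\rfloor .$$
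Then $\delta\le1$, and (1) gives $a=\Theta(\mu)$ and $r=\Theta(\epsilon_g/\mu)$. For small $c_0$ and large $C_0$ we have $m,T\ge1$, so
$$T=\Theta(\Delta\mu/\epsilon_g^2),\qquad T(m+1)=\Theta(N_g),\qquad ar=\Theta(\epsilon_g). \tag{8}$$

Let $F$ satisfy (P1), let $Q\in\mathbb R^{d\times\bar d}$ have orthonormal columns, and let $\zeta\in[0,1]$. Define
$$\tilde F(x)=F(Q^{\mathsf T}x)+\tfrac\zeta2\|x\|^2,\qquad f(x)=ar^2\tilde F(x/r). \tag{9}$$
Then $f$ satisfies Assumption 2.1. If $x$ is an $(\epsilon_g,\epsilon_H)$-SOSP of $f$, then $x/r$ is an $(\eta/2,\eta\delta/2)$-SOSP of $\tilde F$. Oracles for the two functions simulate each other, so we may work with $\tilde F$.

**Theorem 2.11.** There is an absolute constant $c>0$ with the following property. Suppose Assumption 2.2 holds, fix any $N$, and let $d$ be sufficiently large. Consider a deterministic algorithm on $\mathbb R^d$ that makes at most $N$ calls in total. Suppose it returns an $(\epsilon_g,\epsilon_H)$-SOSP for every $f$ satisfying Assumption 2.1, given exact gradient calls and any exact curvature oracle. Then it makes at least $cN_g$ gradient calls on some instance, and at least $cN_H$ curvature calls on some instance.

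*Proof. Gradient calls.* Use Proposition 2.10 and (9), with $\zeta=0$ and $d\ge\bar d+N+1$. We choose the columns of $Q$ during the run. After $\ell$ gradient calls, the columns for $V_\ell$ have been chosen. Every new column is taken orthogonal to the earlier columns and to all points queried so far. Thus the next query $x$ will satisfy $Q^{\mathsf T}x\in V_\ell$ for the final $Q$.

By (P3), a curvature call can be answered exactly from the columns already chosen. For a gradient call, choose the new columns for $V_{\ell+1}$ and answer by (P2).

If the algorithm stops after fewer than $M$ gradient calls, choose the remaining columns orthogonal also to its output. By (P4), the output is not an SOSP. By (8), $M=\Theta(N_g)$.

*Curvature calls.* Take $\delta=1$ and $u_0=4$, and let $F$ be the lift of
$$h=\sum_{j=1}^{T}\big[W(u_j)-\psi(u_{j-1}-3)\chi_1(u_j)\big].$$
Its gap is at most $CT$, and its second and third derivatives are bounded by $C$. Let $V_\ell$ consist of the first $\ell$ planes. At a point of $V_\ell$, the gradient lies in $V_\ell$. By (4), the range of the Hessian lies in $V_{\ell+1}$.

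At a point of $V_{T-1}$, the first $j$ with $u_j\le4$ has $\partial_{u_j}h\le-1$ and $S(t_j)\le5$. By Lemma 2.9(i), $\lambda_{\min}(\nabla^2F)\le-1/5$.

The preceding argument, with the two kinds of calls exchanged, shows that $T$ curvature calls are needed to avoid such points. Now use (9) with $a=6\epsilon_H$, $r=Ca/L_H$, and $T=\lfloor\Delta/(Car^2)\rfloor=\Theta(N_H)$. ∎

The second bound is a variant of known $\epsilon_H^{-3}$ bounds [11, 12]. The first is our main result.

**Corollary 2.12.** Fix $\Delta,L_g,L_H$, and consider dimension-free guarantees for deterministic algorithms with exact calls and small tolerances. For $\epsilon_H\le\sqrt{L_H\epsilon_g}$, the optimal total number of calls is
$$\Theta\big(\epsilon_g^{-3/2}\epsilon_H^{-1/2}+\epsilon_H^{-3}\big).$$
A bound $O(\max\{\epsilon_g^{-q},\epsilon_H^{-3}\})$ for all small tolerances is achievable if and only if $q\ge9/5$.

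*Proof.* Theorems 2.7 and 2.11 give $\Theta(N_g+N_H)$. If $\mu=L_g$, then $\epsilon_H=O(\epsilon_g)$ and $\epsilon_H^{-3}$ dominates. This proves the first claim.

The mixed term equals $(\epsilon_g^{-9/5})^{5/6}(\epsilon_H^{-3})^{1/6}$, so $q=9/5$ is achievable. If $\epsilon_H>\sqrt{L_H\epsilon_g}$, run the algorithm with the latter tolerance, at cost $O(\epsilon_g^{-7/4})$.

For $q<9/5$, take $\epsilon_H=\epsilon_g^b$ with $\max\{1/2,2q-3\}<b<3/5$. Then $(3+b)/2>\max\{q,3b\}$, so the proposed bound is violated. ∎

**Remark 2.13.** We note two consequences.

- In the range of Assumption 2.2, the iteration bound of [1] has the optimal order exactly when $\epsilon_H=O(\epsilon_g^{2/3})$.
- The gradient lower bound persists if a curvature call returns the $k$ leftmost negative eigenpairs. Replace each plane by $\mathbb R^{k+1}$. Every tangential eigenvalue then has $k$ orthonormal eigenvectors, so the proof of Lemma 2.9(iii) places all $k$ returned vectors in $V$.

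## 3 Stochastic Setting

### 3.1 Assumptions, Conditions, and Algorithm

We keep Assumptions 2.1 and 2.2 and the curvature oracle of Section 2. The gradient condition below is that of [1, Section 3.1] with constant variance.

**Condition 3.1.** Conditionally on the past, a gradient call at $x$ returns $g$ with $\mathbb E[g]=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$, where $\sigma>0$.

We call an algorithm *bounded* if its queries and output lie in a ball about $0$ whose radius does not depend on the dimension. The radius may depend arbitrarily on the other parameters. Let $D_g$ and $D_H$ be as in the proof of Theorem 2.7.

**Algorithm 2 (Stochastic Restarted Two-Step Method).** Run Algorithm 1 with the following changes.

1. Each $g_i$ is the average of $b=\lceil2^{15}\sigma^2/(n\epsilon_g^2)\rceil$ gradient calls.
2. Each direction $p$ is multiplied by an independent uniform sign.
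3. After a short phase, store $\bar y$ and continue from $z=x_n$.
4. Stop after $K=\lceil20\Delta/D_g\rceil$ phases. Choose one phase uniformly at random, and return its stored point if it was short.
5. Abort if Step 1 has made $\lceil KD_g/D_H\rceil$ moves, or if an iterate leaves a ball of sufficiently large dimension-free radius.

The algorithm returns $0$ if it aborts or if the chosen phase was long. It uses neither function values nor the descent property of $p$.

### 3.2 Complexity Results and Lower Bounds

**Theorem 3.2.** Suppose Assumptions 2.1 and 2.2 and Conditions 2.3 and 3.1 hold. Then Algorithm 2 is bounded, and makes $O(N_g+N_\sigma)$ gradient calls and $O(\bar\gamma^{-3}N_H)$ curvature calls. It returns an $(\epsilon_g,\epsilon_H)$-SOSP with probability at least $3/4$.

*Proof.* There are at most $Knb$ gradient calls and at most $K+\lceil KD_g/D_H\rceil$ curvature calls. With (1), this gives the counts.

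First ignore the ball. The random sign cancels the linear Taylor term, so each move in Step 1 lowers $f$ by at least $D_H$ in conditional expectation. In (2),
$$v_{i+1}=\nu v_i-\nabla f(y_i)/L_g-e_i/L_g,$$
and $e_i$ has conditional mean zero. So the noise term of a phase contributes at most $n\sigma^2/(bL_g)\le D_g/32$ in expectation. Summing over the run,
$$D_H\,\mathbb E[\#\text{moves}]+\frac{L_g}{2n}\,\mathbb E\sum_{\text{phases}}\sum_i\|v_i\|^2\le\Delta+\frac{KD_g}{32}\le\frac{KD_g}{12}. \tag{10}$$

By Markov's inequality, the cap on moves is reached with probability at most $1/12$. Each long phase contributes more than $2D_g$ to the left side of (10). Hence the chosen phase is long with probability at most $1/24$.

Set $e_i=0$ for steps that are not executed. In each phase, $\mathbb E\|\sum w_ie_i\|^2\le2\sigma^2/(nb)\le2^{-14}\epsilon_g^2$. So this norm exceeds $\epsilon_g/2$ in the chosen phase with probability at most $2^{-12}$. Outside these three events, Lemma 2.6 gives an SOSP.

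Finally, (10) and Cauchy–Schwarz bound the expected path length independently of $d$. A sufficiently large ball therefore adds at most $1/10$ to the failure probability. The total is below $1/4$. ∎

The lower bound needs a chain whose next coordinate always has a small gradient, so that noise can hide it.

**Proposition 3.3.** For all $T\ge1$ and $\delta\in(0,1]$, there is a hard chain of length $T$, with $m=1$, such that
$$\operatorname{dist}(\nabla F(x),V_\ell)\le1\quad\text{for all }x\in V_\ell. \tag{11}$$

*Proof.* Stage $j$ has variables $t_j\in\mathbb R^2$ and $z_j\in\mathbb R$. Put $u_j=\rho(t_j)$ and $z_0=1$. Let $F$ be the lift of $h=\sum_jh_j$, where
$$h_j=-\varphi(z_{j-1})\chi_1(u_j)+W(u_j)-\psi(u_j-3)\varphi(z_j)+\tfrac12z_j^2 .$$
For $j\le T$, let $V_{j-1}$ consist of the stages before $j$ and the plane of $t_j$.

Property (P1) follows from the estimates in Proposition 2.10 and $\frac12z^2-3|z|\ge-\frac92$. On $V_{j-1}$, the only gradient component outside $V_{j-1}$ is $\partial_{z_j}h=-\psi(u_j-3)$. This gives (P2) and (11).

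For (P3), let $F_3$ collect the stages after $j$. Its Hessian is positive semidefinite on $V_{j-1}$, so $\nabla^2F_3(x)\succeq-C\operatorname{dist}(x,V_{j-1})I$.

If $u_j\notin[3,4]$, then $\psi(u_j-3)$ is locally constant. Let $F_2$ be the last two terms of $h_j$, which are convex in $z_j$.

If $u_j\in[3,4]$, then $\chi_1(u_j)$ is locally constant. Let $F_2$ be the last three terms. Since $|z_j|\le1$, their Hessian in $(u_j,z_j)$ has diagonal entries at least $5B^2$ and $1/5$. Its off-diagonal entry is at most $B$ in absolute value, so it is positive semidefinite.

In both cases, put the remaining terms into $F_1$ and apply Lemma 2.9(iii).

For (P4), let $x$ be an $(\eta,\eta\delta)$-SOSP, and suppose $z_{j-1}\ge1/4$. The bound $|\partial_{z_j}h|\le\eta$ gives
$$z_j\ge\varphi'(z_j)\psi(u_j-3)-\eta\ge-\eta .$$
Hence $\partial_{u_j}h\le-1/5$ for $u_j\in[0,1]$, and $\partial_{u_j}h\le-6B^2+B\eta$ for $u_j\in[1,4]$. Lemma 2.9(ii) forces $u_j>4$, so $z_j\ge\varphi'(z_j)-\eta$. Since $\varphi'>0.9$ on $[-1/4,1/4]$, we get $z_j\ge1/4$. By induction $z_T\ge1/4$, whereas $z_T=0$ on $V_{T-1}$. ∎

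**Theorem 3.4.** There is an absolute constant $c>0$ with the following property. Suppose Assumption 2.2 holds. Fix $N$, a radius, and $\theta\in(0,1)$ or $\sigma>0$, and let $d$ be sufficiently large. Consider a randomized algorithm on $\mathbb R^d$ that makes at most $N$ calls and whose queries and output lie within that radius. Suppose it returns an $(\epsilon_g,\epsilon_H)$-SOSP with probability at least $2/3$ for every $f$ satisfying Assumption 2.1, every exact curvature oracle, and every admissible gradient oracle. Then its worst-case number of gradient calls is at least

- (a) $cN_g$ under Condition 2.4 with this $\theta$;
- (b) $c(N_g+N_\sigma)$ under Condition 3.1 with this $\sigma$.

*Proof.* Work with $\tilde F$ from (9). Let $R_0$ be the rescaled radius, and let $\bar\sigma=\sigma/(ar)$ be the rescaled noise level. We use two choices of chain and probability $\varpi$:

- the chain of Proposition 2.10, with $\varpi=1$;
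- for (b), also the chain of Proposition 3.3, with $\varpi=\min\{1,8/\bar\sigma^2\}$.

We show that an algorithm with at most $M/(4\varpi)$ gradient calls succeeds with probability at most $1/3$ on average over $Q$. By (8), the two choices give $\Omega(N_g)$ and $\Omega(N_\sigma)$, which proves the theorem.

*The oracles.* Draw $Q$ uniformly among matrices with orthonormal columns. Put $\zeta=\min\{\eta\delta/2,\eta/(2R_0)\}$ and $\Lambda=Cm^2$. Fix a small $\tau\le\min\{1/5,\zeta/C,1/\Lambda\}$, independent of $d$. Let $P_\ell$ project onto $V_\ell$, with $P_{M+1}=I$. Let $\ell(x)$ be the least $\ell$ such that
$$\|(I-P_\ell)Q^{\mathsf T}x\|\le\tau\min\{1,\|x-QQ^{\mathsf T}x\|\}. \tag{12}$$

If $\nabla^2\tilde F(x)$ has a negative eigenvalue, then $\lambda_{\min}(\nabla^2F(Q^{\mathsf T}x))<-\zeta\le-C\tau$. By (P3), the curvature oracle can return an exact eigenvector in $QV_{\ell(x)}$. We let it do so, with a choice that depends only on $Q^{\mathsf T}x$ and $\ell(x)$.

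With $\ell=\ell(x)$ and $\nabla F$ evaluated at $Q^{\mathsf T}x$, write $\nabla\tilde F(x)=g'+g''+g'''$, where
$$g'=\zeta x+QP_\ell\nabla F,\qquad g''=Q(P_{\ell+1}-P_\ell)\nabla F,\qquad g'''=Q(I-P_{\ell+1})\nabla F .$$
We have $\|\nabla\tilde F(x)\|\ge\zeta\|x-QQ^{\mathsf T}x\|$. Hence (P1), (P2) and (12) give
$$\|g'''\|\le\Lambda\tau\min\{1,\|\nabla\tilde F(x)\|/\zeta\}.$$

In case (a), return $g'+g''$. This satisfies Condition 2.4 for small $\tau$. Here we set $\xi=1$ and $\xi'=0$.

In case (b), return $g'+(\xi/\varpi)g''+(\xi'/\tau)g'''$, where $\xi,\xi'$ are fresh independent Bernoulli variables with means $\varpi,\tau$. This reply is unbiased, and its variance is at most $(1/\varpi-1)\|g''\|^2+\Lambda^2\tau$. If $\varpi<1$, then (11) gives $\|g''\|\le1+\Lambda\tau\le2$. So the variance is at most $\bar\sigma^2$ for small $\tau$.

*Progress of the algorithm.* Let $k$ be the number of gradient calls so far with $\xi=1$, capped at $M$. Treat the output as one last query. Stop the experiment if $\xi'=1$, or if a query has $\ell(x)>k$ when it is made.

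Record a transcript containing the algorithm's random seed, the coins drawn so far, all queries $x$, all vectors $Q^{\mathsf T}x$, and the columns of $Q$ for $V_k$. Until the experiment stops, every oracle reply is a function of this transcript.

Let $\mathcal S$ be the span of the recorded queries and columns. Let $\omega$ be the largest norm of the projection onto $\mathcal S$ of an unrecorded column. We claim that $\omega\to0$ in probability as $d\to\infty$, throughout the experiment.

An orthogonal map that fixes $\mathcal S$ pointwise leaves the transcript unchanged when applied to $Q$. So the conditional law of $Q$ is invariant under such maps. If a query adds a unit direction $e\perp\mathcal S$, then every unrecorded column $q$ satisfies
$$\mathbb E[(e^{\mathsf T}q)^2]\le\frac1{d-\dim\mathcal S}.$$
If instead a column is recorded, the added unit direction has inner product at most $\omega^2/\sqrt{1-\omega^2}$ with each remaining column, because the columns are orthogonal. There are at most $N+1+\bar d$ such updates, so the claim follows by induction.

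For a query $x$, the vector $x-QP_kQ^{\mathsf T}x$ lies in the updated $\mathcal S$. Therefore
$$\|(I-P_k)Q^{\mathsf T}x\|^2\le\bar d\,\omega^2\big(\|(I-P_k)Q^{\mathsf T}x\|^2+\|x-QQ^{\mathsf T}x\|^2\big).$$
Since $\|x\|\le R_0$, this implies (12) with $\ell=k$ when $\omega$ is small. The experiment thus stops with probability at most $N\tau+o(1)$.

Finally, the expected final value of $k$ is at most $M/4$, so $k=M$ has probability at most $1/4$. If $k<M$ and the experiment has not stopped, the output satisfies $\operatorname{dist}(Q^{\mathsf T}x,V_{M-1})\le\tau$. By (P4) and the choice of $\zeta$, it is not an $(\eta/2,\eta\delta/2)$-SOSP of $\tilde F$. The success probability is at most $1/4+N\tau+o(1)\le1/3$ for small $\tau$ and large $d$. ∎

**Remark 3.5.** For fixed $\Delta,L_g,L_H,\sigma$ and small tolerances satisfying Assumption 2.2, $N_\sigma$ dominates $N_g$. By Theorems 3.2 and 3.4, the optimal number of stochastic gradients for bounded algorithms is then $\Theta(\min\{\epsilon_g^{-4},\epsilon_g^{-3}\epsilon_H^{-1}\})$. It rises from $\epsilon_g^{-7/2}$ at $\epsilon_H=\Theta(\sqrt{\epsilon_g})$ to $\epsilon_g^{-4}$ at $\epsilon_H=\Theta(\epsilon_g)$, even though curvature information is exact and free.

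## 4 Final Remarks

When the Hessian is available only through its leftmost eigenpair, a tighter curvature tolerance raises the cost of the descent steps as well as that of the curvature steps. Under Assumption 2.2, one parameter, $\mu=\min\{L_g,L_H\epsilon_g/\epsilon_H\}$, determines this cost in both the deterministic and the stochastic setting.

Our lower bounds do not cover randomized algorithms with exact gradients or unbounded queries, and we have not treated lower bounds for $\epsilon_H>\sqrt{L_H\epsilon_g}$. The matching deterministic upper bound requires $\theta=O(\sqrt{\mu/L_g})$. Complete Hessians remove the mixed term [10], while any fixed number of leftmost eigenpairs does not. We do not know whether the entire negative eigenspace would suffice.
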